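# Stochastic subgradient method with filtering and unforced on-line stepsize rules for weakly convex problems

Claude

*Autonomous unpublished manuscript*

Syski's stochastic subgradient algorithm updates its stepsize and filter gain multiplicatively from the observed subgradients. Its convergence theorem relies on an extra term that forces the stepsizes down. We show that this term can be deleted for weakly convex objectives satisfying a Sard-type condition, with the regularization and the bounds on the steps retained. With probability 1 the objective values converge and all accumulation points are stationary. The noise must satisfy a relative second moment condition, which covers bounded noise and i.i.d. noise of finite variance. Neither exponential moments nor moments of all orders below two can replace this condition. If the forcing term is kept, an integrable tail bound suffices, and bounded moments of some order $p>1$ make the Sard-type condition unnecessary. A rate of convergence of the unforced method is obtained for objectives with Lipschitz gradients.

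## 1. Introduction

We consider the problem

$$\text{minimize } F(x)\ \text{ over } x\in R^n \tag{1}$$

for a weakly convex (lower-$C^2$), possibly nonsmooth function $F$. The only information available at a point $x^k$ is a random vector $\xi^k=g^k+r^k$, where $g^k\in\partial F(x^k)$ and $r^k$ is a centered noise.

The method $x^{k+1}=x^k-\tau_k\xi^k$ is well understood when the stepsizes are prescribed. For square summable stepsizes it converges on weakly convex functions under a Sard-type condition [8], [15] and also without it [12]. Wider classes of functions and averaged directions are treated in [6], [17]. Slower decay of the stepsizes is allowed in [3], [10] at the price of noise moments of order above two, and infinite variance is considered in [14].

Less is known when the stepsizes are driven by inner products of successive observations, an idea going back to [11], [21]. Ruszczyński and Syski [18], [19] update $\ln\tau_k$ by a stochastic subgradient of the one-step improvement. This principle is now called hypergradient descent [1], [2]. Its recent theory concerns smooth convex functions, with exact gradients [4] or with large batches or variance reduction [23].

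For nonsmooth nonconvex functions and one observation per step, the strongest result on such rules known to us is that of Syski [20, Theorem 1]. It states that $F(x^k)$ converges and all accumulation points are stationary. It assumes exponential moments of the noise, a Sard-type condition, and a term $-\delta\tau_{k-1}$ with $\delta>0$ in the update of $\ln\tau_k$.

This term eventually overrides the adaptation, since on smooth problems it gives $k\tau_k\to1/\delta$ [20, Theorem 2]. The computations in [20] use $\delta=10^{-10}$, but Remark 6 there notes that the available estimates do not yield convergence for $\delta=0$. For that case it reports only the convergence of weighted averages, on convex problems and without filtering [19].

We prove the conclusion of Syski's theorem, under his remaining assumptions, in three situations (Theorem 1).

- **Without forcing** ($\delta=0$), under the Sard-type condition and a relative second moment condition on the noise. The similar term in the rule for the filter gain may be deleted too, provided that the filter is reset only at restarts.
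- **With forcing**, under the Sard-type condition and a common integrable bound on the tails of the noise.
- **With forcing and without the Sard-type condition**, under bounded moments of some order $p>1$. This case contains the theorem of [20].

In the first case the stepsizes are random, non-monotone, correlated with the current observation, and in general not square summable. The proof rests on a bound, uniform in $\ell$, for the squared steps made while $\tau_k$ is of order $\ell$.

Section 2 states the algorithm, Section 3 treats the stepsizes, and Section 4 proves convergence. Section 5 gives rates for smooth objectives, and Section 6 contains counterexamples. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, and w.p.1 for "with probability 1".

## 2. The algorithm and assumptions

The algorithm is that of [20]. Let $X$ be compact, $x^0\in X$, $d^{-1}=0$, $0<\tau_0\le\bar\tau$ and $0\le\gamma_0=\gamma_1\le\bar\gamma$. Put $\Delta x^k=x^k-x^{k-1}$, and let $N_k=1$ if $x^{k-1}\in X$ and $N_k=0$ otherwise. The recursions are

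$$d^k=(\xi^k+I_k\gamma_kd^{k-1})/(1+\gamma_k),\tag{2}$$

$$x^{k+1}=\begin{cases}x^k-\min\{\tau_k(1+\gamma_k),\,t/|d^k|\}\,d^k,&x^k\in X,\\ x^0,&x^k\notin X,\end{cases}\tag{3}$$

$$\tau_k=\min\{\bar\tau,\ \tau_{k-1}\exp\min(\eta,\,-N_k\alpha u_k-J_k\delta\tau_{k-1})\},\quad k\ge1,\tag{4}$$

$$\gamma_k=\min\{\bar\gamma,\ \gamma_{k-1}\exp(-N_k\beta v_k-I_{k-1}J_{k-1}\varkappa\gamma_{k-1})\},\quad k\ge2,\tag{5}$$

$$u_k=\langle\xi^k+\lambda\Delta x^k,\Delta x^k\rangle,\qquad v_k=I_{k-1}\langle\xi^k+\lambda\Delta x^k,\Delta x^{k-1}\rangle.\tag{6}$$

Here $J_k\in\{0,1\}$, with $J_k=1$ whenever $|\Delta x^k|<A\sqrt{\tau_{k-1}}$. The constants $t,\bar\tau,\bar\gamma,\eta,\alpha,\beta,A$ are positive, $\lambda$ is real, and $\delta\ge0$. The filter works in one of two regimes.

- **(F1)** $\varkappa>0$, $I_k\in\{0,N_k\}$, and $I_k=0$ whenever $|\xi^{k-1}|>\bar\xi$, for a constant $\bar\xi$.
- **(F2)** $\varkappa=0$ and $I_k=N_k$.

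Regime (F1) is the one in [20]. With (F2) and $\delta=0$, no decay is imposed on either coefficient.

Let $\{\mathcal F_k\}$ be a filtration such that $x^k,g^k$ are $\mathcal F_k$-measurable and $\xi^k,I_k,J_k$ are $\mathcal F_{k+1}$-measurable. Conditional expectation and probability given $\mathcal F_k$ are denoted by $E_k$ and $P_k$. Define

$$X_t=\{y:\operatorname{dist}(y,X)\le t\},\quad X^*=\{x\in X:0\in\partial F(x)\},\quad \sigma_k^2=E_k\min\{1,|\xi^k|^2\}.$$

The first three assumptions below are in force throughout. The first four are those of [20].

- **(A1)** $\inf_{x\notin X}F(x)>F(x^0)$.
- **(A2)** $F-\nu|\cdot|^2$ is convex on an open convex set $\mathcal X\supset X_t$, and $\lambda+\nu>0$.
- **(A3)** $\xi^k=g^k+r^k$, with $g^k\in\partial F(x^k)$ and $E_kr^k=0$.
- **(A4)** $F(X^*)$ has empty interior.
- **(A5)** $P_k(|\xi^k|>s)\le H(s)$ for all $k$ and $s\ge0$, where $H$ is nonincreasing and $\int_0^\infty H(s)\,ds<\infty$.
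- **(A6)** $P_k(|\xi^k|>s)\le\sigma_k^2H(s)$ for all $k$ and $s\ge1$, where $H$ is nonincreasing and $\int_1^\infty sH(s)\,ds<\infty$.

In Sections 3 and 4 we suppose that one of the following cases holds.

- **(a)** $\delta=0$, (A4) and (A6).
- **(b)** $\delta>0$, (A4) and (A5).
- **(c)** $\delta>0$, and $E_k|\xi^k|^p$ is bounded by a constant for some $p\in(1,2]$.

We may take $H\le1$ and $H=1$ on $[0,1)$. Then (A5) holds in every case. The letters $c,C$ denote positive deterministic constants that may change from line to line. The symbols $O$ and $o$, and the phrase "for large $k$", refer to individual paths.

REMARK 1. All iterates lie in $X_t$. Fix a compact convex set $Y\subset\mathcal X$ containing $X_t$ in its interior, and a Lipschitz constant $L$ of $F$ on $Y$. Then $|g^k|\le L$, and (A2) gives

$$F(y)\ge F(x)+\langle g,y-x\rangle+\nu|y-x|^2,\qquad x,y\in Y,\ g\in\partial F(x).\tag{7}$$

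REMARK 2. Integration of (A6) gives $E_k|\xi^k|^2\le C\sigma_k^2\le C$. Condition (A6) holds in each of the following situations.

(i) *$E_k|r^k|^p\le CE_k|r^k|^2<\infty$ for some $p>2$.* This covers bounded noise and conditionally Gaussian noise with bounded, possibly singular, covariances. Indeed, we then have $E_k|\xi^k|^p\le CE_k|\xi^k|^2$. The inequality $E_k|\xi^k|^2\le K^2\sigma_k^2+K^{2-p}E_k|\xi^k|^p$ with large $K$ yields $E_k|\xi^k|^p\le C\sigma_k^2$, and Markov's inequality applies.

(ii) *$r^k$ is independent of $\mathcal F_k$ and has a fixed law of finite variance.* Unless $r^k=0$, the continuous function $g\mapsto E\min\{1,|g+r^0|^2\}$ is positive. Hence $\sigma_k^2\ge c$, and we can take $H(s)=CP(|r^0|>s-L)$.

REMARK 3. We use three classical facts, each valid up to null sets.

**(M1)** (Robbins and Siegmund [16].) Let $V_k,A_k,B_k\ge0$ be $\mathcal F_k$-measurable, with $E_kV_{k+1}\le V_k-A_k+B_k$. On the event $\sum B_k<\infty$, the sequence $V_k$ converges and $\sum A_k<\infty$. In particular, if $z_k\ge0$ is $\mathcal F_{k+1}$-measurable, then $\sum E_kz_k<\infty$ implies $\sum z_k<\infty$.

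**(M2)** (Chow, see [9, Theorems 2.17, 2.18].) Let $m_k$ be $\mathcal F_{k+1}$-measurable with $E_km_k=0$. For $1\le p\le2$, the series $\sum m_k$ converges on the event $\sum E_k|m_k|^p<\infty$. If $E_km_k^2\le\varphi_k$ with $\mathcal F_k$-measurable $\varphi_k$, then $\sum_{i\le k}m_i=O(1)+o(\sum_{i\le k}\varphi_i)$.

**(M3)** (Lévy, see [9, Corollary 2.3].) Events $A_k\in\mathcal F_{k+1}$ occur infinitely often if and only if $\sum P_k(A_k)=\infty$.

## 3. Properties of stepsizes

Put $q=\bar\gamma/(1+\bar\gamma)$, $w_0=0$, and for $k\ge1$

$$\rho_k=\tau_k/\tau_{k-1},\qquad a_k=|\Delta x^k|^2+\delta\tau_{k-1},$$

$$w_k=N_k\min\{1,\tau_{k-1}|d^{k-1}|\},\qquad b_k=\min\{1,\tau_{k-1}|\xi^k|\},$$

$$\theta_k=w_k+\tau_{k-1},\qquad \omega_k=w_k+\tau_{k-1}|\xi^k|,$$

$$e_k=\min\{1,(w_k+w_{k-1}+\delta\tau_{k-1})(1+|\xi^k|)\}.$$

The variables $a_k,w_k,\theta_k$ are bounded and $\mathcal F_k$-measurable. By (A1), $x^0$ is an interior point of $X$. Thus (2)–(6) give

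$$cw_k\le N_k|\Delta x^k|\le Cw_k,\qquad |\Delta x^k|\ge c\ \text{ if }N_k=0,\qquad |d^k|\le|\xi^k|+qN_k|d^{k-1}|,\tag{8}$$

$$\begin{gathered}N_k|u_k|\le Cw_k(1+|\xi^k|),\qquad |v_k|\le Cw_{k-1}(1+|\xi^k|),\\ \rho_k\le e^\eta,\qquad |\ln\rho_k|\le\alpha N_k|u_k|+\delta\tau_{k-1}.\end{gathered}\tag{9}$$

Consequently $|\rho_k-1|\le Ce_k$, and in regime (F2) also $|\gamma_k-\gamma_{k-1}|\le Ce_k$.

By (A5), $|\xi^k|$ is conditionally dominated in distribution by a fixed integrable variable. Hence

$$E_k|\xi^k|\le C,\qquad E_k\big[(1+|\xi^k|)\min\{1,s(1+|\xi^k|)\}\big]\le\Theta(s),\tag{10}$$

where $\Theta$ is deterministic and $\Theta(s)\to0$ as $s\to0$.

LEMMA 1. *We have $w_{k+1}\le e^\eta\omega_k$ and, for $1\le p\le3$,*

$$E_kw_{k+1}^p\le qw_k^p+Cw_k^{p+1}+CE_kb_k^p.\tag{11}$$

Proof: Both claims are trivial if $w_k=1$. Otherwise (8) gives $w_{k+1}\le e^\eta b_k+q\rho_kw_k$, which proves the first claim. By convexity, $w_{k+1}^p\le q\rho_k^pw_k^p+Cb_k^p$. Finally, (9) gives $\rho_k^p\le1+CN_k|u_k|$, so $E_k\rho_k^p\le1+Cw_k$. ■

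The next lemma is our main estimate. The potential $\ln\tau_k+\alpha F(x^k)$ and inequality (12) come from [20, Lemma 2]. We add a correction for heavy tails and a truncation that separates the scales of $\tau_k$.

LEMMA 2. *There is a constant $C$ such that for every $\ell>0$*

$$E\sum_{k\ge1}a_k\mathbf 1\{\ell<\tau_{k-1}\le2\ell\}\le C.$$

Proof: For some $c_0>0$ we have

$$\ln\rho_k+\alpha[F(x^k)-F(x^{k-1})]\le-\alpha N_k\langle r^k,\Delta x^k\rangle-c_0a_k.\tag{12}$$

Indeed, if $N_k=1$, then by (4) and (7) the left side is at most

$$-\alpha\langle r^k,\Delta x^k\rangle-\alpha(\lambda+\nu)|\Delta x^k|^2-J_k\delta\tau_{k-1},$$

and $J_k=0$ implies $|\Delta x^k|^2\ge A^2\tau_{k-1}$. If $N_k=0$, then $\rho_k\le1$, and $F(x^k)-F(x^{k-1})\le-c$ by (A1).

If $\delta=0$, put $c_1=0$. If $\delta>0$, then (11) gives $E_kw_{k+1}\le qw_k+C_1a_k$, and we put $c_1=c_0/(2C_1)$. Define

$$U_k=\ln\tau_k+\alpha F(x^k)+c_1w_{k+1},\qquad D_k=\tfrac12c_0a_k+c_1(1-q)w_k,$$

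$$\zeta_k=-\alpha N_k\langle r^k,\Delta x^k\rangle+c_1(w_{k+1}-E_kw_{k+1}).$$

Then $E_k\zeta_k=0$ and $U_k-U_{k-1}+D_k\le\zeta_k$. Since $\rho_k\le e^\eta$, the left side of this inequality is also bounded above by a constant $B>0$. For $z\le B$ we have $e^z\le1+z+C\min\{z^2,|z|\}$. Hence, for $0<s\le1$,

$$E_k\exp(s\min\{\zeta_k,B\})\le1+Cs\,E_k\min\{s\zeta_k^2,|\zeta_k|\}.$$

If $\delta=0$, the last expectation is at most $CsD_k$ by Remark 2. If $\delta>0$, then

$$|\zeta_k|\le C\theta_k(1+|\xi^k|)\le CD_k(1+|\xi^k|),$$

and by (10) the expectation is at most $C\Theta(Cs)D_k$. In both cases we can fix $s>0$ so small that $E_k\exp(s\min\{\zeta_k,B\})\le1+sD_k/2$. For $Z_k=\exp(sU_k)$ this yields

$$E_kZ_k\le Z_{k-1}e^{-sD_k/2}\le Z_{k-1}(1-ca_k).$$

By Jensen's inequality, for any $y>0$,

$$E_k\min\{Z_k,y\}\le\min\{Z_{k-1},y\}-ca_kZ_{k-1}\mathbf 1\{Z_{k-1}\le y\}.$$

Summation gives $E\sum_ka_kZ_{k-1}\mathbf 1\{Z_{k-1}\le y\}\le y/c$. Since $c\tau_k^s\le Z_k\le C\tau_k^s$, it remains to take $y=C(2\ell)^s$. ■

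LEMMA 3. *We have $\sum Eb_k^3<\infty$. If $\delta>0$, then $\sum E\tau_k^p<\infty$ for every $p>1$. In case (a), $\sum E\tau_{k-1}^p\sigma_k^2<\infty$ for every $p>2$.*

Proof: For $j\ge1$ let $\ell_j=2^{-j}\bar\tau$ and $\chi_{kj}=\mathbf 1\{\ell_j<\tau_{k-1}\le2\ell_j\}$. We use the identity

$$E_kb_k^3=3\tau_{k-1}^3\int_0^{1/\tau_{k-1}}s^2P_k(|\xi^k|>s)\,ds.$$

Let $\delta>0$. Lemma 2 gives $\sum_kE\tau_{k-1}\chi_{kj}\le C$, which proves the second claim. It also gives

$$\sum_kEb_k^3\le C\sum_j\ell_j^2\int_0^{1/\ell_j}s^2H(s)\,ds\le C\int_0^\infty H(s)\,ds.$$

In case (a), choose $K\ge1$ with $H(K)\le1/2$. By (A6),

$$\sigma_k^2\le2E_k\big[\min\{1,|\xi^k|^2\}\mathbf 1\{|\xi^k|\le K\}\big].$$

On the event $|\xi^k|\le K$ we have $c\le\rho_k\le e^\eta$ by (9). On the same event, $\tau_{k-1}^2|\xi^k|^2\le C(a_k+a_{k+1})$. This follows from (8) if $N_{k+1}=0$, $w_k=1$ or $w_{k+1}=1$. Otherwise it follows from (8) and the bound

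$$\tau_{k-1}|\xi^k|\le(1+\bar\gamma)w_{k+1}/\rho_k+\bar\gamma w_k,$$

which comes from (2). Therefore

$$\tau_{k-1}^2\sigma_k^2\le CE_k\big[(a_k+a_{k+1})\mathbf 1\{|\xi^k|\le K\}\big].\tag{13}$$

If $\chi_{kj}=1$ and $|\xi^k|\le K$, then $\tau_k\in(c\ell_j,2e^\eta\ell_j]$. This interval is covered by a bounded number of intervals $(\ell,2\ell]$. Thus Lemma 2 yields $\sum_kE\tau_{k-1}^2\sigma_k^2\chi_{kj}\le C$, which proves the third claim.

Finally, $3\int_0^1s^2P_k(|\xi^k|>s)\,ds\le\sigma_k^2$, so (A6) gives

$$\sum_kEb_k^3\le C\sum_j\ell_j\Big(1+\int_0^{1/\ell_j}s^2H(s)\,ds\Big)\le C+C\int_0^\infty sH(s)\,ds.\qquad■$$

LEMMA 4. *W.p.1 we have $\sum w_k^3<\infty$, $\omega_k\to0$ and $\sum\tau_k=\infty$. In case (c), also $\sum w_k^p<\infty$ w.p.1.*

Proof: Let $p$ be either $3$ or the exponent of case (c). Then $\sum Eb_k^p<\infty$ by Lemma 3. Choose $\varepsilon_0\in(0,1)$ so that $C\varepsilon_0\le(1-q)/2$ for the constant in (11), and put $\hat w_k=\min\{w_k,\varepsilon_0\}$. Then

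$$E_k\hat w_{k+1}^p\le\hat w_k^p-\tfrac12(1-q)w_k^p\mathbf 1\{w_k\le\varepsilon_0\}+CE_kb_k^p.$$

By (M1), $\hat w_k$ converges and $\sum w_k^p\mathbf 1\{w_k\le\varepsilon_0\}<\infty$.

Suppose that the limit is positive. Then $\liminf a_k>0$. Lemma 2 implies $\sum a_k\tau_{k-1}<\infty$, so $\tau_k\to0$. By (8), $\sup_kE|d^k|<\infty$, and Fatou's lemma gives $\liminf|d^k|<\infty$. Hence $\liminf w_k=0$, a contradiction. Thus $w_k\to0$ and $\sum w_k^p<\infty$. Since $b_k\to0$, also $\omega_k\to0$.

Next, (11) with exponent 1 gives

$$E_kw_{k+1}\le w_k-\tfrac12(1-q)w_k+C(\tau_{k-1}+w_k^3).$$

On the event $\sum\tau_k<\infty$, (M1) therefore yields $\sum w_k<\infty$. By (9), $\sum E_k|\ln\rho_k|<\infty$ on this event, so $\sum|\ln\rho_k|<\infty$ and $\inf\tau_k>0$. The event is thus null. ■

LEMMA 5. *In regime (F1), w.p.1 we have $I_k\gamma_k\to0$ and*

$$\sum_{i\le k}I_i\gamma_i^2=O\Big(1+\sum_{i\le k}e_i^2\Big).\tag{14}$$

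Proof: Induction in (2) gives $I_k|d^{k-1}|\le\bar\xi$, as in [20, Lemma 4]. If $I_k=0$, then $\gamma_{k+1}=\gamma_k$.

Consider large $k$ with $I_k=1$. Then $w_k\le\bar\xi\tau_{k-1}$, so $|\Delta x^k|^2\le Cw_k\tau_{k-1}<A^2\tau_{k-1}$ and $J_k=1$. By (9), $|u_k|\le C\omega_k$, whence $\rho_k\ge c$. Using (9) again, we get $|v_{k+1}|\le C(w_k+\omega_{k+1})\to0$. Now (5) gives

$$\gamma_{k+1}\le\gamma_k\exp(\beta|v_{k+1}|-\varkappa\gamma_k)\le\gamma_k-c\gamma_k^2+Cv_{k+1}^2.\tag{15}$$

Fix $\varepsilon>0$. At all sufficiently late indices with $I_k=1$, the gain drops by at least $c\varepsilon^2/2$ if $\gamma_k\ge\varepsilon$, and it stays below $2\varepsilon$ otherwise. Hence $I_k\gamma_k\to0$. Since $|v_{k+1}|\le Ce_{k+1}$ at these indices, summation of (15) proves (14). ■

## 4. Convergence

When $\delta=0$, the errors of the method need not be summable. We show instead that they are small in a weaker sense. Call a real sequence $\{z_k\}$ *negligible* if for every $\varepsilon>0$ there is $k_0$ such that

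$$\sum_{i=k}^lz_i\le\varepsilon+\varepsilon\sum_{i=k}^l\theta_i\qquad\text{for all }l\ge k\ge k_0.$$

Summable sequences, sequences of order $o(\theta_k)$, and finite sums of negligible sequences are negligible. The next proof uses a variant of Lindley's recursion from queueing theory.

LEMMA 6. *If $z_k$ is $\mathcal F_{k+1}$-measurable and $|z_k|\le C\omega_k$, then $\{z_k-E_kz_k\}$ is negligible w.p.1.*

Proof: Write $z_k=z_k'+z_k''$, where $z_k''=z_k\mathbf 1\{b_k=1\}$. Then $z_k''=0$ for large $k$. By (10), for every $s>0$,

$$E_k|z_k''|\le C\theta_kE_k\big[(1+|\xi^k|)\mathbf 1\{b_k=1\}\big]\le C\theta_k\big(\Theta(s)+s^{-1}E_kb_k^3\big).$$

Hence $\{z_k''-E_kz_k''\}$ is negligible by Lemma 3.

Let $m_k=z_k'-E_kz_k'$. Then $E_k|m_k|\le C\theta_k$ and $E_k|m_k|^3\le C(E_kb_k^3+w_k^3)$, and the latter bound is summable. Fix a rational $\varepsilon>0$ and define

$$Q_1=0,\qquad R_k=(Q_k-\varepsilon\theta_k)^+,\qquad Q_{k+1}=|R_k+m_k|.$$

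We have $Q_k^3\ge R_k^3+3\varepsilon\theta_kR_k^2$. Also, for $R\ge0$ and real $m$,

$$|R+m|^3\le R^3+3R^2m+3Rm^2+|m|^3.$$

The Cauchy–Schwarz inequality gives $(E_km_k^2)^2\le C\theta_kE_k|m_k|^3$. Therefore

$$\begin{aligned}E_kQ_{k+1}^3&\le Q_k^3-3\varepsilon\theta_kR_k^2+3R_kE_km_k^2+E_k|m_k|^3\\&\le Q_k^3-\varepsilon\theta_kR_k^2+(1+C/\varepsilon)E_k|m_k|^3.\end{aligned}$$

By (M1), $Q_k$ converges and $\sum\theta_kR_k^2<\infty$. Since $\sum\theta_k=\infty$, we get $\liminf R_k=0$. Since $m_k\to0$, it follows that $Q_k\to0$. Finally, $Q_{i+1}\ge Q_i-\varepsilon\theta_i+m_i$, so

$$\sum_{i=k}^l(m_i-\varepsilon\theta_i)\le Q_{l+1}\le\varepsilon$$

for large $k$ and all $l\ge k$. ■

LEMMA 7. *There is a constant $C$ such that w.p.1, for every $\varepsilon>0$, all large $k$ and all $l\ge k$,*

$$\sum_{i=k}^l(\theta_i+\omega_i)\le\varepsilon+C\sum_{i=k}^l\tau_{i-1}.\tag{16}$$

Proof: For large $i$, (11) gives $E_iw_{i+1}\le\frac12(1+q)w_i+C\tau_{i-1}$. Apply Lemma 6 to $z_i=w_{i+1}$, with any $\varepsilon'\le(1-q)/4$. With all sums taken over $k\le i\le l$, we obtain

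$$\sum w_i-w_k\le\sum w_{i+1}\le\Big(\frac{1+q}2+\varepsilon'\Big)\sum w_i+C\sum\tau_{i-1}+\varepsilon'.$$

Since $w_k\to0$, this bounds $\sum\theta_i$ as required. For $\sum\omega_i$, apply Lemma 6 to $z_i=\omega_i$ and use $E_i\omega_i\le C\theta_i$. ■

Following [5], we measure progress by the Moreau envelope

$$\Phi(x)=\min_{z\in Y}\{F(z)+|z-x|^2/(2\mu)\}.$$

Here $\mu>0$ is chosen so that $4\mu|\nu|\le1$ and $\mu L^2/2<\inf_{x\notin X}F(x)-F(x^0)$.

The function $F+|\cdot|^2/(2\mu)$ is strongly convex on $Y$. Hence the minimizer $\hat x$ is unique and Lipschitz in $x$, and $\nabla\Phi(x)=(x-\hat x)/\mu$. For $x\in X_t$ and $g\in\partial F(x)$,

$$F(x)-\mu L^2/2\le\Phi(x)\le F(x),\qquad\langle\nabla\Phi(x),g\rangle\ge\tfrac14|\nabla\Phi(x)|^2.\tag{17}$$

The last inequality follows from (7) and $F(x)-F(\hat x)\ge|x-\hat x|^2/(2\mu)$. If $x\in X$ and $\nabla\Phi(x)=0$, then $\hat x=x$, so $x\in X^*$ and $\Phi(x)=F(x)$.

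In regime (F1) put

$$h_k=\tau_k,\qquad y^k=x^k,\qquad\hat\gamma_k=I_k\gamma_k.$$

In regime (F2) we use the shifted iterate customary for momentum methods (see, for example, [13]):

$$h_k=\tau_k(1+\gamma_k),\qquad y^k=x^k+\gamma_{k-1}N_k\Delta x^k,\qquad\hat\gamma_k=0.$$

LEMMA 8. *Let $m_k=-h_{k-1}\langle\nabla\Phi(x^k),r^k\rangle$. W.p.1, for all large $k$ with $x^k\in X$,*

$$\Phi(y^{k+1})\le\Phi(y^k)-\tfrac14\tau_{k-1}|\nabla\Phi(x^k)|^2+m_k+C\omega_k(\omega_k+e_k+\hat\gamma_k).\tag{18}$$

Proof: Since $w_k\to0$, the bound $t$ in (3) is eventually inactive. Thus $\Delta x^{k+1}=-\tau_k(\xi^k+I_k\gamma_kd^{k-1})$. In regime (F2) we also have $N_k\Delta x^k=-N_kh_{k-1}d^{k-1}$, and substitution gives

$$y^{k+1}-y^k=-h_k\xi^k+(\gamma_kh_k/h_{k-1}-\gamma_{k-1})N_k\Delta x^k.$$

In either regime, the bounds following (9) yield

$$|y^{k+1}-y^k+h_{k-1}\xi^k|\le C(e_k+\hat\gamma_k)\omega_k.$$

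Moreover, $|y^k-x^k|+|y^{k+1}-y^k|\le C\omega_k$. As $\nabla\Phi$ is Lipschitz,

$$\Phi(y^{k+1})\le\Phi(y^k)+\langle\nabla\Phi(x^k),y^{k+1}-y^k\rangle+C\omega_k^2.$$

Now use (17), the inequality $h_{k-1}\ge\tau_{k-1}$, and the boundedness of $\nabla\Phi$ on $X_t$. ■

We can now prove the main result. Its last part follows the level-crossing argument of Nurminskij [15].

THEOREM 1. *Assume (A1)–(A3), regime (F1) or (F2), and one of the cases (a), (b), (c). Then w.p.1 the iterates of (2)–(6) leave $X$ only finitely often, $\{F(x^k)\}$ converges, and every accumulation point of $\{x^k\}$ lies in $X^*$.*

Proof: *Step 1: the errors in (18) are negligible.* For $m_k$, apply Lemma 6 to $z_k=-h_{k-1}\langle\nabla\Phi(x^k),\xi^k\rangle$. The term $\omega_k(\omega_k+\hat\gamma_k)$ is $o(\omega_k)$ by Lemmas 4 and 5, so it is negligible by (16). By (10) and Lemmas 3 and 4,

$$E_k(\omega_ke_k)\le\theta_k\Theta(w_k+w_{k-1}+\delta\tau_{k-1})=o(\theta_k),$$

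and $\omega_ke_k-E_k(\omega_ke_k)$ is negligible by Lemma 6.

Call an interval $[k,l]$ with $k<l$ a *run* if $x^k,\dots,x^{l-1}\in X$. Sum (18) over a run, and use (16) and $y^k-x^k\to0$. For every $\varepsilon>0$, all runs that start late enough satisfy

$$\Phi(x^l)-\Phi(x^k)\le\varepsilon-\sum_{i=k}^{l-1}\tau_{i-1}\big(\tfrac14|\nabla\Phi(x^i)|^2-\varepsilon\big).\tag{19}$$

By (8), Lemma 1 and (16), they also satisfy

$$|x^l-x^k|\le\varepsilon+C\sum_{i=k}^{l-1}\tau_{i-1}.\tag{20}$$

*Step 2: for any $a<b$, no sufficiently late run has $\Phi(x^k)\le a$ and $\Phi(x^l)\ge b$.*

Consider first cases (a) and (b). The set $F(X^*)$ is compact and has empty interior, so we may shrink $[a,b]$ until it misses $F(X^*)$. Then $\frac14|\nabla\Phi|^2\ge c_2>0$ on the compact set $\{x\in X:a\le\Phi(x)\le b\}$.

Take $\varepsilon<\min\{c_2,(b-a)/2\}$ and suppose that a late run crosses $[a,b]$. Shorten it so that $a<\Phi(x^i)<b$ for $k<i<l$. Since $w_{k+1}\to0$, we have $\Phi(x^{k+1})\le a+\varepsilon$, and so $l>k+1$. Inequality (19) on $[k+1,l]$ gives $b\le a+2\varepsilon$, which is false.

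In case (c), Lemmas 3 and 4 give

$$\sum E_k(|m_k|^p+\omega_k^p+e_k^p)<\infty.$$

Hence $\sum m_k$ converges by (M2), and $\sum(\omega_k^2+e_k^2)<\infty$ by (M1). Also $\sum\hat\gamma_k^2<\infty$ by (14). The errors in (18) thus form a convergent series, and $\Phi(x^l)-\Phi(x^k)<b-a$ on all late runs.

*Step 3: conclusion.* If the iterates left $X$ infinitely often, there would be arbitrarily late runs from $x^0$ to a point outside $X$. By (17) and the choice of $\mu$, this contradicts Step 2 with

$$a=F(x^0),\qquad b=\inf_{x\notin X}F(x)-\mu L^2/2.$$

Thus every late interval is a run, and Step 2 shows that $\Phi(x^k)$ converges.

Let $\bar x$ be an accumulation point with $\nabla\Phi(\bar x)\ne0$. Choose $R,c_3>0$ such that $\frac14|\nabla\Phi|^2\ge2c_3$ on the ball of radius $2R$ about $\bar x$. Let $\varepsilon\le\min\{c_3,R/2\}$, and take a large $k$ with $|x^k-\bar x|\le R$.

By (19) and $\sum\tau_i=\infty$, there is a first $l>k$ at which $x^l$ lies outside the ball. Then (19) and (20) give

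$$\Phi(x^l)-\Phi(x^k)\le\varepsilon-c_3R/(2C).$$

For small $\varepsilon$ this contradicts the convergence of $\Phi(x^k)$.

Hence $\nabla\Phi$ vanishes at all accumulation points. These points lie in $X^*$, and $F=\Phi$ at each of them. Therefore $F(x^k)$ converges too. ■

## 5. Some asymptotic properties

Let $G_k=2+\sum_{i=0}^k|\xi^i|^2$. We show that, on smooth problems, the unforced rule reproduces the AdaGrad-Norm stepsize $G_k^{-1/2}$ on a logarithmic scale. It also attains, along almost every path and up to an arbitrarily small loss in the exponent, the rate known for that stepsize [22]. A different link between AdaGrad and hypergradients appears in [7].

THEOREM 2. *Let the assumptions of Theorem 1 hold in case (a), and let $F$ have a Lipschitz gradient on $Y$. Then w.p.1 $\sum\tau_k^2=\infty$, and for every $\varepsilon>0$ there is a finite random $M$ such that for all $k$*

$$M^{-1}G_k^{-1/2-\varepsilon}\le\tau_k\le MG_k^{-1/2+\varepsilon},\tag{21}$$

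$$\sum_{i=0}^k|\nabla F(x^i)|^2\le M\Big(1+\sum_{i=0}^k|r^i|^2\Big)^{1/2+\varepsilon}.\tag{22}$$

*In particular, $k^{-1}\sum_{i\le k}|\nabla F(x^i)|^2=O(k^{-1/2+\varepsilon})$ w.p.1.*

Proof: Put $W_k=\sum_{i\le k}w_i^2$ and

$$\pi_k=N_k\big[\min\{\eta,-\alpha u_k\}+\alpha(F(x^k)-F(x^{k-1}))\big].$$

If $N_k=1$, then

$$\pi_k=-\alpha\langle r^k,\Delta x^k\rangle-\alpha\Lambda_k-(-\alpha u_k-\eta)^+,\tag{23}$$

where $(\lambda+\nu)|\Delta x^k|^2\le\Lambda_k\le C|\Delta x^k|^2$ by (7) and smoothness. Since $(-\alpha u_k-\eta)^+\le\alpha^2u_k^2/\eta$, Remark 2 and (9) give

$$-Cw_k^2\le E_k\pi_k\le-cw_k^2,\qquad E_k\pi_k^2\le Cw_k^2.$$

By Theorem 1 there is $k_0$ with $N_k=1$ for $k>k_0$. For $k_0\le m<k$,

$$\ln(\tau_k/\tau_m)\le\sum_{i=m+1}^k\pi_i-\alpha[F(x^k)-F(x^m)],$$

with equality if $\tau_i<\bar\tau$ for $m<i\le k$. By (M2), for every $\varepsilon>0$ there is a finite $M_\varepsilon$ such that

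$$\ln(\tau_k/\tau_m)\le-c(W_k-W_m)+\varepsilon W_k+M_\varepsilon.\tag{24}$$

In the case of equality we also have

$$\ln(\tau_k/\tau_m)\ge-C(W_k-W_m)-\varepsilon W_k-M_\varepsilon.\tag{25}$$

Taking $m=k_0$ and $\varepsilon=c/2$ in (24) gives $W_k\le C\ln(\bar\tau/\tau_k)+O(1)$. We may therefore replace $\varepsilon W_k$ by $\varepsilon\ln(\bar\tau/\tau_k)$ in both inequalities.

On the event $\sum\tau_k^2<\infty$, inequality (11) with $p=2$, Lemma 4 and (M1) give $\sup W_k<\infty$. Also $\tau_k<\bar\tau$ for large $k$. Then (25) shows that $\inf\tau_k>0$, so the event is null.

*Proof of (21).* By (24), $\tau_k^{1+\varepsilon}=O(\min_{m\le k}\tau_m)$. By Lemma 3 and Remark 2, $\sum\tau_{i-1}^{2+\varepsilon}|\xi^i|^2<\infty$. Hence $\tau_k^{(1+\varepsilon)(2+\varepsilon)}G_k=O(1)$, which gives the upper bound.

For the lower bound, fix $k>k_0$ and put $\ell=\tau_{k_0}G_k^{-1/2}$. Suppose that $\tau_k<\ell$, and let $m\in[k_0,k)$ be the last index before $k$ with $\tau_m\ge\ell$. By (8),

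$$W_k-W_m\le1+\ell^2\sum_{i\le k}|d^i|^2\le1+\ell^2G_k/(1-q)^2\le C.$$

Now (25) gives $(1-\varepsilon)\ln\tau_k\ge\ln\ell-O(1)$. As $\varepsilon$ is arbitrary, (21) follows. Consequently $W_k=O(\ln G_k)$.

*Proof of (22).* We shall use the following consequence of (M1). If $z_i\ge0$ is $\mathcal F_{i+1}$-measurable and $S_k=1+\sum_{i\le k}E_iz_i$, then $\sum z_i/S_i^{1+\varepsilon}<\infty$. Hence

$$\sum_{i\le k}z_i=O(S_k^{1+\varepsilon}).\tag{26}$$

The proof of Lemma 8 applies to $F$ in place of $\Phi$, because $y^k\in Y$ for large $k$. With the corresponding $m_i$, Remark 2 and (13) give

$$E_i(m_i^2+\omega_i^2+e_i^2)\le C(w_i^2+w_{i-1}^2+a_i+E_ia_{i+1}).$$

The $a_i$ are bounded, so (M2) yields

$$\sum_{i\le k}E_ia_{i+1}=O\Big(1+\sum_{i\le k}a_{i+1}\Big)=O(1+W_k).$$

Summing (18) and using (M2), (14) and (26), we obtain $\sum_{i\le k}\tau_{i-1}|g^i|^2=O(\ln^2G_k)$. By (21), $\sum_{i\le k}|g^i|^2=O(G_k^{1/2+\varepsilon})$ for every $\varepsilon>0$.

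Since $G_k\le2+2\sum_{i\le k}(|g^i|^2+|r^i|^2)$, it follows that $G_k=O(1+\sum_{i\le k}|r^i|^2)$. This proves (22). The last assertion follows from (26) with $z_i=|r^i|^2$. ■

REMARK 4. No power rate holds in general when $\delta>0$. Take $F(x)=x^4/4$, $X=[-1,1]$, $x^0=1/2$, $\bar\tau=t=\lambda=1$, $\gamma_0=0$ and $r^k=0$. The recursion $x^{k+1}=x^k-\tau_k(x^k)^3$ gives $(x^k)^{-2}\le4+4\sum_{i<k}\tau_i$. By Lemma 3 and Hölder's inequality, the right side is $O(k^\varepsilon)$ for every $\varepsilon>0$. So $|F'(x^k)|$ decreases more slowly than any power of $k$.

## 6. Limits of the method

We first show that finite variance is the exact threshold for the unforced rule within a class of symmetric laws.

THEOREM 3. *Assume (A1)–(A3), (F1) and $\delta=0$. Let $F$ have a Lipschitz gradient on $Y$, and let $X^*=\{x^*\}$. Let $r^k$ be independent of $\mathcal F_k$ with a fixed symmetric law, and put $T(s)=P(|r^k|>s)$. Suppose that $s^2T(s)$ is nonincreasing for large $s$. Then $P(x^k\to x^*)=1$ if $E|r^0|^2<\infty$, and $P(x^k\to x^*)=0$ otherwise.*

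Proof: The first assertion follows from Theorem 1 and Remark 2. Let the variance be infinite and put $\Omega_0=\{x^k\to x^*\}$. On $\Omega_0$, (8) shows that $w_k\to0$ and that $N_k=1$ for large $k$. Hence

$$\tau_k\xi^k=-\Delta x^{k+1}-\tau_kI_k\gamma_kd^{k-1}\to0.$$

Define $V(y)=E\min\{|r^0|,y\}^2=2\int_0^ysT(s)\,ds$. Choose $K\ge\max\{1,2L\bar\tau\}$ so large that, on $[K/\bar\tau,\infty)$, we have $V\ge1$ and $s^2T(s)$ is nonincreasing.

By symmetry, the event

$$\{|r^k|>K/\tau_{k-1},\ \langle r^k,\Delta x^k\rangle\le0\}$$

has conditional probability at least $\frac12T(K/\tau_{k-1})$. On this event $u_k\le C$, so $\rho_k\ge c$ and $\tau_k|\xi^k|\ge cK/2$. By (M3),

$$\sum T(K/\tau_k)<\infty\quad\text{w.p.1 on }\Omega_0.\tag{27}$$

As $T>0$ everywhere, $\tau_k\to0$ there.

On $[\ln(K/\bar\tau),\infty)$ the function $\psi(z)=\ln V(e^z)$ is nonnegative and unbounded. Its right derivative $\psi'(z)=2e^{2z}T(e^z)/V(e^z)$ is positive and nonincreasing, so $\psi$ is concave. Put

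$$z_k=\eta+\ln(K/\tau_k)+\alpha\big[\max_YF-F(x^k)\big],$$

so that $z_k\ge\ln(K/\tau_{k-1})$. Let $B_k\in\mathcal F_k$ be the event

$$N_k=1,\qquad\tau_{k-1}\le e^{-\eta}\bar\tau,\qquad\alpha|\langle g^k+\lambda\Delta x^k,\Delta x^k\rangle|\le\eta/2.$$

W.p.1 on $\Omega_0$, it occurs for all large $k$. On $B_k$ we have $z_k-z_{k-1}=-\pi_k$. Since $T(s)\le C/s^2$, identity (23) gives on $B_k$

$$E_k(z_k-z_{k-1})\le C|\Delta x^k|^2+E_k(\alpha|r^k||\Delta x^k|-\eta/2)^+\le C|\Delta x^k|^2.$$

By concavity, on $B_k$,

$$E_k\psi(z_k)\le\psi(z_{k-1})+C\varphi_k,\qquad\varphi_k=\psi'\big(\ln(K/\tau_{k-2})\big)N_k|\Delta x^k|^2.$$

In regime (F1) we have $N_k|\Delta x^k|\le C\min\{1,\tau_{k-2}(1+|r^{k-1}|)\}$. Therefore

$$E_{k-1}N_k|\Delta x^k|^2\le C\tau_{k-2}^2V(K/\tau_{k-2}),\qquad E_{k-1}\varphi_k\le CT(K/\tau_{k-2}).$$

By (27) and (M1), $\sum\varphi_k<\infty$ w.p.1 on $\Omega_0$. Apply (M1) to $\psi(z_{k-1})$, with the error term $C\varphi_k+\mathbf 1_{B_k^c}E_k\psi(z_k)$. It shows that $\psi(z_k)$ is bounded w.p.1 on $\Omega_0$. This contradicts $\tau_k\to0$, so $P(\Omega_0)=0$. ■

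For instance, $T(s)=\min\{1,s^{-2}\}$ gives a noise with all moments of order below two. On it the unforced method fails, while the forced method converges by Theorem 1.

EXAMPLE 1 (the factor $\sigma_k^2$ in (A6) cannot be omitted). Let $F(x)=x^2/2$, $X=[-1,1]$, $x^0=0$, $\bar\tau=t=1$ and $\delta=\lambda=\gamma_0=0$. Put $r^0=0$ and $p_k=\exp(-4/\tau_{k-1}^2)$. Given $\mathcal F_k$, let $r^k$ equal $\pm2/\tau_{k-1}$ with probability $p_k/2$ each, and $0$ otherwise. Then $P_k(|r^k|>s)\le e^{-s^2}$, so the exponential moment condition of [20] holds.

On the event $x^k\to0$, the argument leading to (27) gives $\sum p_k<\infty$. Thus $r^k=0$ for large $k$. But then $u_k=x^k\Delta x^k\le0$, so $\tau_k$ is eventually nondecreasing, which contradicts $p_k\to0$. Hence $P(x^k\to0)=0$.

EXAMPLE 2 (weak convexity cannot be replaced by semialgebraicity, as it can for prescribed stepsizes [6]). Identify $R^2$ with the complex plane, and let

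$$F(Re^{i\phi})=R\Big(\frac12-\frac{\sqrt3}{12}\sin6\phi\Big).$$

This function is Lipschitz, coercive and semialgebraic, and its only stationary point is $0$. If $\phi$ is a multiple of $\pi/3$, its gradient is $e^{i(\phi-\pi/3)}$.

Let $X$ be a large disc, $r^k=0$, $\gamma_0=0$, $J_k=1$ and $0\le\delta<\alpha/2$. For any $\lambda$ large enough that $\tau=(1/2-\delta/\alpha)/\lambda\le\min\{\bar\tau,t\}$, start from $x^0=\tau_0=\tau$. By induction, $x^k=\tau e^{ik\pi/3}$ and $u_k=-\tau/2+\lambda\tau^2$, so the exponent in (4) vanishes. The iterates go round a hexagon for ever.

## 7. Conclusions

On weakly convex problems satisfying (A1)–(A4) and (A6), the on-line rule (4) converges without forced decay. If in addition the gradient is Lipschitz, it achieves a power rate that the forced rule cannot guarantee. Forcing does give robustness, since it allows noise of infinite variance and, under a moment of order above one, dispenses with (A4). We do not know whether (A4) can be dropped when $\delta=0$.
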